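# A Short Proof of the Adjacency Error Bound Under the Probabilistic Graph Error Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—A graph convolutional network (GCN) propagates features along a graph that is often known only approximately. Wang, Ollila and Vorobyov bounded the spectral norm of the adjacency error when edges are deleted and inserted at random. This paper gives a short, self-contained proof of their theorem, using one nonnegative eigenvector and one scalar exponential moment. No random matrix theorem or Hadamard product inequality is used. The argument shows that a random graph on $N$ vertices, with independent edges and expected degrees at most $\mu$, has spectral norm below $\mu+1+2t$ except with probability $Ne^{-t^2}$. The theorem follows with its leading constants unchanged, without its logarithmic remainder, and with an explicit failure probability.

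**Index Terms**—Graph neural network, probabilistic error model, random graph, spectral norm

## I. INTRODUCTION

The layers of a GCN are built from polynomials in a graph shift operator (GSO), such as the adjacency matrix. An error in the graph therefore reaches every layer, and its effect is controlled by the spectral distance between the true and the estimated GSO.

Miettinen, Vorobyov and Ollila [2] model graph errors by two Erdős–Rényi (ER) graphs, one deleting edges and one inserting them. For this model, Wang, Ollila and Vorobyov [1, Theorem 2] bound the adjacency error in terms of the graph size, the error probabilities and the largest column length of the adjacency matrix. Their proof is deferred to an appendix of an early preprint, which we have not seen. The bound has the form obtained by combining a Hadamard product inequality with a sharp estimate for the norm of a centered random matrix. Such estimates are proved by the high-moment method, as in Füredi and Komlós [3], Vu [4], Lu and Peng [5], and Bandeira and van Handel [6]. The journal sequel [7] to [1] follows Kenlay, Thanou and Dong [8] in using the largest absolute row sum instead. That method is elementary, but it does not recover the whole theorem (see Section IV).

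Two earlier ideas are close to our argument. Favaron, Mahéo and Saclé [9] bound the spectral radius of a graph through the degrees of the neighbours of a vertex, and Ellingham and Zha [10] use, more generally, row sums of polynomials in the adjacency matrix. Our deterministic step is this device. Krivelevich and Sudakov [11, Lemma 2.2] show that a vertex of an ER graph is unlikely to have many neighbours of high degree, and then split the graph into subgraphs that are bounded separately. Our probabilistic step exploits the same phenomenon through Chernoff's exponential moment method [12].

In this paper, we choose a quadratic polynomial whose row sums have an exponential moment at most one. This gives a tail bound for every random graph with independent edges (Theorem 1), with no centering, enumeration of walks or decomposition of the graph. The theorem of [1] follows in a few lines (Theorem 2), as does a sharper bound for a given true graph (Corollary 1). None of the cited results is used in the proofs.

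**Notation:** We write $\mathbf 1_N$ and $\mathbf 1_{N\times N}$ for the all-ones vector and matrix, $\|\cdot\|$ for the spectral norm, and $\circ$ for the Hadamard product. The largest Euclidean length of a column of $\mathbf A$ is $c_1(\mathbf A)$. Absolute values and inequalities of vectors and matrices are entrywise. Probability and expectation are $\mathbb P$ and $\mathbb E$, logarithms are natural, and $z_+=\max\{z,0\}$.

## II. PRELIMINARIES

Graphs are undirected and unweighted, with vertices $1,\dots,N$ and $N\ge2$. The true graph has adjacency matrix $\mathbf A$ and degrees $d_i=\sum_{j\ne i}[\mathbf A]_{ij}$.

### A. Graph Shift Operators

Let $\mathbf M$ and $\mathbf B$ be real symmetric matrices with $|\mathbf M|\le\mathbf B$. Every unit vector $\mathbf y$ satisfies $|\mathbf y^T\mathbf M\mathbf y|\le|\mathbf y|^T\mathbf B|\mathbf y|\le\|\mathbf B\|$. Hence

$$
|\mathbf M|\le\mathbf B\quad\Longrightarrow\quad\|\mathbf M\|\le\|\mathbf B\|. \tag{1}
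$$

Now take $\mathbf M=\mathbf B$ and choose $\mathbf y$ with $|\mathbf y^T\mathbf B\mathbf y|=\|\mathbf B\|$. Then $|\mathbf y|$ maximizes the Rayleigh quotient of $\mathbf B$, so it is an eigenvector. After rescaling, every symmetric $\mathbf B\ge\mathbf 0$ has a Perron vector $\mathbf x$:

$$
\mathbf B\mathbf x=\|\mathbf B\|\,\mathbf x,\qquad \mathbf x\ge\mathbf 0,\qquad \mathbf x^T\mathbf 1_N=1. \tag{2}
$$

These two standard facts are all the linear algebra we need.

### B. Probabilistic Graph Error Model

Let $\boldsymbol\Delta_p$ be symmetric with zero diagonal, and let its entries below the diagonal be independent Bernoulli variables of mean $p$. In the model of [1], [2], with deletion probability $\epsilon_1$ and insertion probability $\epsilon_2$, the adjacency error is

$$
\mathbf E_A=\hat{\mathbf A}-\mathbf A=-\boldsymbol\Delta_{\epsilon_1}\circ\mathbf A+\boldsymbol\Delta_{\epsilon_2}\circ(\mathbf 1_{N\times N}-\mathbf A). \tag{3}
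$$

Theorem 2 of [1] asserts that, almost surely,

$$
\|\mathbf E_A\|\le c_1(\mathbf A)\,\rho(N,\epsilon_1)+\big(1+c_1(\mathbf A)\big)\,\rho(N,\epsilon_2), \tag{4}
$$

where

$$
\rho(n,p)=pn+2\sqrt{pn(1-p)}+r(n,p) \tag{5}
$$

and $r\ge0$ is a logarithmic remainder involving an unspecified constant $\xi>0$. Two points of interpretation are needed.

*The remainder.* The display defining $\rho$ is corrupted in our copy of [1]: it appears as a quotient, contains an undefined $m$, and omits $\xi$. A quotient of order $n/\log n$ cannot be intended, since $\|\boldsymbol\Delta_p\|$ is at least the average degree. We read the display as (5). Vu's estimate [4], for instance, gives $r=\xi\,(np(1-p))^{1/4}\log n$. We prove (4) for **every** $r\ge0$, including $r=0$, so the exact form of the remainder is immaterial.

*Almost surely.* For fixed $N$ and $0<p<1$, the graph $\boldsymbol\Delta_p$ is complete with positive probability. The phrase therefore has its usual meaning for random graphs: with probability tending to one as $N\to\infty$. We also prove the stronger statement that, with probability one, (4) fails for only finitely many $N$.

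## III. MAIN RESULTS

We begin with a bound that applies to any random graph with independent edges.

**Theorem 1.** *Let $\mathbf B=(b_{ij})$ be a symmetric $N\times N$ matrix with zero diagonal whose entries below the diagonal are independent Bernoulli variables. Suppose that $\sum_j\mathbb E\,b_{ij}\le\mu$ for every $i$. Then, for every $t>0$,*

$$
\mathbb P\big(\|\mathbf B\|\ge\mu+1+2t\big)\le Ne^{-t^2}. \tag{6}
$$

**Proof.** See Appendix A.

Theorem 1 has no density assumption and no unspecified constant. The idea is that a large norm forces the neighbours of some vertex to have a large total excess degree. Once the neighbours are revealed, this total is a weighted sum of independent Bernoulli variables.

### A. Case 1: All True Graphs Simultaneously

Define $q(N,0)=q(N,1)=0$ and

$$
q(N,p)=N\exp\Big(-\tfrac14\big(\rho(N,p)-pN-1\big)_+^2\Big),\qquad 0<p<1. \tag{7}
$$

The next statement contains the theorem of [1].

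**Theorem 2.** *Let $\rho$ be given by (5) with any $r\ge0$.*

*(i) For all $N$ and $\epsilon_1,\epsilon_2\in[0,1]$, with probability at least $1-q(N,\epsilon_1)-q(N,\epsilon_2)$, inequality (4) holds simultaneously for all $N\times N$ adjacency matrices $\mathbf A$.*

*(ii) The failure probability in (i) is at most $2N^{-2}$ if, for $j=1,2$,*

$$
\epsilon_j\in\{0,1\}\quad\text{or}\quad N\epsilon_j(1-\epsilon_j)\ge6\log N. \tag{8}
$$

*(iii) If $\epsilon_1,\epsilon_2\in[0,1]$ are fixed, or vary with $N$ and satisfy (8) for all large $N$, then with probability one (4) holds for all sufficiently large $N$ and all $\mathbf A$.*

**Proof.** See Appendix B.

Theorem 2 does not require the two ER graphs to be independent of each other. For large $N$, condition (8) is weaker than the hypothesis $Np(1-p)\ge C\log^4N$ of Vu's estimate.

Some condition is unavoidable when the probabilities vary with $N$. For $\mathbf A=\mathbf 0$ and $\epsilon_2=N^{-3/2}$, an edge is inserted with probability tending to one, and then $\|\mathbf E_A\|\ge1$. The right side of (4), however, tends to zero, even with Vu's remainder.

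### B. Case 2: A Given True Graph

For a given $\mathbf A$, Theorem 1 can be applied directly to the graph of altered pairs. Its largest expected degree is

$$
\mu_A=\max_i\big\{\epsilon_1d_i+\epsilon_2(N-1-d_i)\big\}.
$$

**Corollary 1.** *Fix $\mathbf A$ and $\delta\in(0,1)$, and let the two ER graphs in (3) be independent. With probability at least $1-\delta$,*

$$
\|\mathbf E_A\|\le\mu_A+1+2\sqrt{\log(N/\delta)}. \tag{9}
$$

**Proof.** The entries of $|\mathbf E_A|$ below the diagonal are independent Bernoulli variables, of mean $\epsilon_1$ on edges and $\epsilon_2$ on non-edges. Apply Theorem 1 to $|\mathbf E_A|$ with $\mu=\mu_A$ and $t^2=\log(N/\delta)$, and then use (1). ∎

The leading term $\mu_A$ also appears in the expectation bound of [7]. In (9), the additional term depends neither on the degrees nor on the error probabilities.

## IV. COMPARISON WITH EARLIER BOUNDS

### A. Methods of Proof

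For $\mathbf A=\mathbf 0$, inequality (4) reads $\|\boldsymbol\Delta_p\|\le\rho(N,p)$ with $p=\epsilon_2$. Any complete proof must establish this case, and Appendix B shows that it implies all the others.

*Centering.* The inequality $\|\boldsymbol\Delta_p\|\le pN+\|\boldsymbol\Delta_p-\mathbb E\boldsymbol\Delta_p\|$ reduces the problem to locating the spectral edge with the exact constant $2$, which is the difficult part of [3]–[6]. Standard net arguments give a larger constant. Matrix concentration inequalities, as in [13], lose a factor of order $\sqrt{\log N}$ in the second term.

*The limit law.* For fixed $0<p<1$, Füredi and Komlós [3] also prove that $\|\boldsymbol\Delta_p\|-pN$ has a normal limit. This is sharper than Theorem 1 in that case, but its proof requires control of the rest of the spectrum.

*Row sums.* For fixed probabilities and $\mathbf A\ne\mathbf 0$, the coefficients in (4) leave enough room for the row-sum method of [7], [8], combined with a Chernoff bound. The method fails for $\mathbf A=\mathbf 0$. For fixed $0<p<1$, the largest row sum of $\boldsymbol\Delta_p$ is

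$$
pN+(1+o(1))\sqrt{2Np(1-p)\log N}
$$

with probability tending to one [14, Ch. 3]. This exceeds $\rho(N,p)$ whenever $r=O(\sqrt N)$.

Our proof uses tools of the same level as the row-sum method, applied to $\mathbf B^2-a\mathbf B$ in place of $\mathbf B$, and it covers every $\mathbf A$.

### B. Size of the Bounds

Take $N=1000$, $\epsilon_1=0.1$ and $\epsilon_2=0.01$, values used in [1], and a true graph of maximum degree $700$. With $r=0$, the right side of (4) evaluates to about $3595$. With $\delta=10^{-3}$, the right side of (9) is below $82$.

## V. CONCLUSION AND DISCUSSION

The adjacency error bound of [1] follows from a Perron vector, one product of Bernoulli moment generating functions, and Markov's inequality. The same argument removes the logarithmic remainder and gives explicit guarantees for finite graphs.

The simplification is possible because (4) requires only the top eigenvalue of a nonnegative matrix. The argument does not give the sharp norm of the centered matrix, so it is not a new proof of the spectral edge estimates in [3]–[6]. It also ignores cancellation between deleted and inserted edges, which could improve (9) for particular graphs.

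## APPENDIX A: PROOF OF THEOREM 1

If $\mu=0$, then $\mathbf B=\mathbf 0$ with probability one, so assume $\mu>0$. Let $k_j=\sum_l b_{jl}$ be the degree of vertex $j$ in $\mathbf B$, and put

$$
a=\mu+1+t,\qquad \theta=\frac{t}{\mu+t},\qquad R_i=\big[(\mathbf B^2-a\mathbf B)\mathbf 1_N\big]_i=\sum_jb_{ij}(k_j-a).
$$

**Step 1: A large norm forces a large $R_i$.** Let $\lambda=\|\mathbf B\|$ and take $\mathbf x$ as in (2). Then

$$
\lambda(\lambda-a)=\mathbf x^T(\mathbf B^2-a\mathbf B)\mathbf 1_N=\sum_ix_iR_i\le\max_iR_i .
$$

If $\lambda\ge\mu+1+2t=a+t$, the left side is at least $(\mu+t)t$, so $\theta R_i\ge t^2$ for some $i$. By Markov's inequality and the union bound, it suffices to show that $\mathbb E\,e^{\theta R_i}\le1$ for each $i$.

**Step 2: The exponential moment.** Fix $i$ and condition on its set of neighbours $U$. Let $f$ range over the unordered pairs of distinct vertices other than $i$. The entries $b_f$ remain independent, with unchanged means $p_f=\mathbb E\,b_f$. Put $w_f=|f\cap U|\in\{0,1,2\}$. Counting edge endpoints in $U$ gives

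$$
\sum_{j\in U}k_j=|U|+\sum_fw_fb_f,\qquad \sum_fw_fp_f\le\mu|U|.
$$

Since $\theta(a-1)=t$, the first relation yields $\theta R_i=\theta\sum_fw_fb_f-t|U|$. For $0\le w\le2$ and integers $m\ge1$ we have $w^m\le w\,2^{m-1}\le w\,m!$, so

$$
e^{\theta w}-1\le w\sum_{m\ge1}\theta^m=\frac{wt}{\mu}.
$$

Using independence and $1+z\le e^z$, we conclude that

$$
\mathbb E\big[e^{\theta R_i}\mid U\big]=e^{-t|U|}\prod_f\Big(1+p_f\big(e^{\theta w_f}-1\big)\Big)\le\exp\Big(-t|U|+\frac t\mu\sum_fw_fp_f\Big)\le1 .
$$

Averaging over $U$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

(i) We first check that

$$
\mathbb P\big(\|\boldsymbol\Delta_p\|>\rho(N,p)\big)\le q(N,p). \tag{10}
$$

For $p\in\{0,1\}$, this holds because $\|\boldsymbol\Delta_p\|=p(N-1)$. Otherwise put $t=(\rho(N,p)-pN-1)/2$. If $t>0$, apply Theorem 1 with $\mu=pN$. If $t\le0$, then $q(N,p)=N$ and (10) is trivial.

Thus, with the stated probability, $\|\boldsymbol\Delta_{\epsilon_j}\|\le\rho(N,\epsilon_j)$ for $j=1,2$. On this event, consider any $\mathbf A$. If $\mathbf A=\mathbf 0$, then $\mathbf E_A=\boldsymbol\Delta_{\epsilon_2}$ and (4) holds. Otherwise $c_1(\mathbf A)\ge1$. By (3) we have $|\mathbf E_A|\le\boldsymbol\Delta_{\epsilon_1}+\boldsymbol\Delta_{\epsilon_2}$, so (1) gives

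$$
\|\mathbf E_A\|\le\|\boldsymbol\Delta_{\epsilon_1}\|+\|\boldsymbol\Delta_{\epsilon_2}\|\le\rho(N,\epsilon_1)+\rho(N,\epsilon_2),
$$

which implies (4).

(ii) If $Np(1-p)\ge6\log N$ and $N\ge2$, then $t\ge\sqrt{6\log N}-\tfrac12\ge\sqrt{3\log N}$. Hence $q(N,p)\le N^{-2}$.

(iii) Fixed probabilities satisfy (8) for all large $N$. Since $\sum_NN^{-2}<\infty$, the first Borel–Cantelli lemma applies, whatever the dependence between different values of $N$. ∎
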